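# A simple $O(T^2)$ algorithm for the capacitated economic lot-sizing problem with stationary capacities and concave non-speculative costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piñeyro, Viera and Cancela (2013) solve the capacitated economic lot-sizing problem over $T$ periods in $O(T^3)$ time when the capacity is stationary and the costs are non-decreasing, concave and non-speculative. We give a short, self-contained proof of their theorem, which also lowers the bound to $O(T^2)$. Their non-speculative conditions are stated for whole units, and we accordingly take the demands and the capacity to be integers. The proof also covers real data when the conditions hold for real amounts.

**Keywords:** capacitated economic lot-sizing problem; non-speculative costs; dynamic programming

## 1. Introduction

In the capacitated economic lot-sizing problem (CLSP), a facility with limited output per period must serve the known demand for one item over $T$ periods, at the least total cost of production and storage. The general problem is NP-hard (Florian et al., 1980). With a stationary capacity and concave costs, Florian and Klein (1971) solve it in $O(T^4)$ time, and van Hoesel and Wagelmans (1996) reach $O(T^3)$ when the holding costs are linear. Papadopoulos (2026) allows concave holding costs and uses Monge matrix searching to obtain $O(T^3\alpha(T))$ deterministic time or $O(T^3)$ expected time, where $\alpha$ is the inverse Ackermann function.

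A second line of work assumes that early production brings no advantage. For linear costs with set-ups, Bitran and Yanasse (1982) study non-increasing set-up and unit production costs with non-decreasing capacities. Chung and Lin (1988) and van den Heuvel and Wagelmans (2006) solve that case in $O(T^2)$ time, and Pochet and Wolsey (2010) give a linear programming formulation for it. Piñeyro et al. (2013) prove an $O(T^3)$ bound for a stationary capacity and non-decreasing, concave, non-speculative costs. Their argument starts from the Florian–Klein description of extreme points and rearranges subplans by repeated transfers and splittings. It then builds and tests a subplan for each pair of periods and passes the results to the Florian–Klein algorithm.

Our contribution is a simpler proof of the theorem of Piñeyro et al. (2013). A single transfer shows that some optimal plan obeys a rule involving only one period at a time, and a double loop applies this rule backwards. No description of extreme points, rearrangement of subplans or earlier algorithm is needed. The running time is $O(T^2)$. This holds for integer data under exactly their cost conditions, and for real data under the real form of those conditions.

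Several ingredients come from earlier work. In the linear case, Bitran and Yanasse (1982) show that a period entered with stock may be assumed to be idle or at capacity. Our algorithm is closest in spirit to the candidate subplans of Chung and Lin (1988). Choosing an optimum with least stock and computing subplans backwards are also known devices in that case (see Pochet and Wolsey, 2010). The recursion over periods without stock goes back to Wagner and Whitin (1958), and the rounding in Lemma 1 is standard (see Bertsimas et al., 1999). What we add is a direct argument that these ideas suffice for concave non-speculative costs.

Section 2 states the model, and Section 3 proves the one-period rule. Section 4 derives the algorithm from it, and Section 5 gives the conclusions.

## 2. Notation and mathematical formulation

Period $t=1,\dots,T$ has demand $D_t\ge 0$, production $x_t$ and closing stock $y_t$. The capacity of each period is $C>0$. The production costs $f_t$ and the holding costs $h_t$ are non-decreasing and concave on $[0,\infty)$ and vanish at $0$. A jump at $0$, such as a set-up cost, is allowed. The CLSP is the following problem in real variables:

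$$\min\ \sum_{t=1}^T \{f_t(x_t)+h_t(y_t)\} \tag{P}$$

subject to

$$y_0=0,\qquad y_{t-1}+x_t=y_t+D_t,\qquad t=1,\dots,T, \tag{1}$$

$$0\le x_t\le C,\qquad y_t\ge 0,\qquad t=1,\dots,T. \tag{2}$$

A *plan* is a solution of (1) and (2), and we assume that one exists. As usual, an arithmetic operation, a comparison or an evaluation of a cost function counts as one step.

## 3. The one-period rule of the CLSP

Suppose that periods $i<j$ produce $a$ and $c$ units, and that the closing stocks of periods $i,\dots,j-1$ are $b_i,\dots,b_{j-1}$. Let $0<\varepsilon\le\min\{a,b_i,\dots,b_{j-1}\}$. Postponing $\varepsilon$ units from $i$ to $j$ does not raise the cost exactly when

$$f_i(a)+\sum_{t=i}^{j-1}h_t(b_t)+f_j(c)\ \ge\ f_i(a-\varepsilon)+\sum_{t=i}^{j-1}h_t(b_t-\varepsilon)+f_j(c+\varepsilon). \tag{3}$$

**Definition 1.** The costs are *non-speculative* if (3) holds for all $i<j$ and all such integers $a,b_t,c,\varepsilon$ in the following two cases:

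- (a) $c=0$ and $\varepsilon=a$, so that a whole lot moves to an idle period;
- (b) $c>0$ and $\varepsilon=1$, so that one unit moves to an active period.

These are conditions (6.1) and (6.2) of Piñeyro et al. (2013). Since they concern whole units, we take $C$ and the $D_t$ to be integers. Remark 1 shows that their argument needs this convention too, and Remark 2 treats real data.

**Lemma 1.** *If $C$ and the $D_t$ are integers, then (P) has an integer optimal plan.*

**Proof.** In terms of the stocks alone, the constraints are
$$y_0=0,\qquad y_t\ge0,\qquad y_{t-1}\le y_t+D_t\le y_{t-1}+C.$$
For $\theta\in[0,1)$, the map $v\mapsto\lfloor v+\theta\rfloor$ is non-decreasing, fixes $0$ and commutes with adding integers. Applied to all the stocks of a plan, it therefore gives an integer plan. The average of $\lfloor v+\theta\rfloor$ over $\theta$ is $v$, so the original plan is a convex combination of integer plans. By concavity, one of them costs no more than the original. There are finitely many integer plans, and the cheapest is thus optimal. ■

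Write $r_t=y_t+D_t$ for the amount that must be available in period $t$. By (1), we also have $r_t=y_{t-1}+x_t$.

**Proposition 1.** *With integer data and non-speculative costs, (P) has an optimal plan in which $y_T=0$ and every period $t$ satisfies*

$$x_t=C\quad\text{if } r_t>C,\qquad\qquad x_t\in\{0,r_t\}\quad\text{if } r_t\le C. \tag{4}$$

**Proof.** Among the integer optimal plans, take one with the least total stock $\sum_t y_t$. Then $y_T=0$, since otherwise removing one unit from the last lot would keep the plan feasible and lower the total stock at no extra cost.

Because $r_t=y_{t-1}+x_t$, rule (4) holds if $y_{t-1}=0$, if $x_t=C$, or if $x_t=0$ and $y_{t-1}\le C$. A period $t$ that violates it therefore has either

- (a) $x_t=0$ and $y_{t-1}>C$, or
- (b) $0<x_t<C$ and $y_{t-1}>0$.

In both cases $y_{t-1}>0$, so there is a last period $i<t$ with $x_i>0$. Nothing is produced between $i$ and $t$, and hence $y_i\ge\dots\ge y_{t-1}$.

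Postpone $\varepsilon$ units from $i$ to $t$, with $\varepsilon=x_i$ in case (a) and $\varepsilon=1$ in case (b). In both cases $\varepsilon\le\min\{x_i,\,y_{t-1},\,C-x_t\}$, so the result is an integer plan. By the corresponding case of Definition 1, it is still optimal. Its total stock is smaller, which is a contradiction. ■

In this plan, a period with $y_{t-1}>0$ has $x_t\neq r_t$, so (4) leaves it no choice:

$$x_t=C\quad\text{if } r_t>C,\qquad\qquad x_t=0\quad\text{if } r_t\le C. \tag{5}$$

Between two consecutive moments without stock, only the first period can therefore produce an amount strictly between $0$ and $C$. In the terminology of Piñeyro et al. (2013), the plan consists of ascending capacity constrained sequences. As it is optimal, their dominance result (their Proposition 1) follows.

## 4. The values of an optimal plan

Rule (5) determines the production of a period from its closing stock, and (1) then gives its opening stock. For each $j$, the algorithm starts with no stock at the end of period $j$ and applies (5) backwards. We call this *sweep $j$*. Whenever period $t$ could supply the whole requirement by itself, the sweep also records that option, joined to the best plan found for periods $1,\dots,t-1$.

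```
F[0] := 0
for j := 1 to T
    F[j] := +∞;  s := 0;  g := 0
    for t := j down to 1
        g := g + h_t(s);  r := s + D_t
        if r > C
            g := g + f_t(C);  s := r − C              (produce C)
        else
            F[j] := min{F[j], F[t−1] + f_t(r) + g}    (option: produce r)
            s := r                                    (produce nothing)
```

**Theorem 1.** *Consider the CLSP with integer demands, a stationary integer capacity, and non-decreasing, concave, non-speculative costs. Then $F[T]$ is the optimal cost, and an optimal plan can be found in $O(T^2)$ time and $O(T)$ space. In particular, the problem is solvable in $O(T^3)$ time.*

**Proof.** When sweep $j$ arrives at period $t$, its decisions for periods $t+1,\dots,j$ are feasible from the opening stock $s\ge0$, end with no stock, and cost $g$. If $r\le C$, producing $r$ in period $t$ from an empty store meets $D_t$ and leaves exactly $s$. By induction on $j$, every finite $F[j]$ is thus the cost of a plan for periods $1,\dots,j$ that ends with no stock. Hence $F[T]$ is at least the optimal cost.

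For the converse, take the plan of Proposition 1 and let $Z_j$ be its cost over periods $1,\dots,j$, with $Z_0=0$. We show by induction that $F[j]\le Z_j$ whenever $y_j=0$. This is clear for $j=0$. For $j>0$, let $t\le j$ be the last period with $y_{t-1}=0$. Periods $t+1,\dots,j$ are entered with stock and obey (5), so sweep $j$ reproduces them. It then reaches period $t$ with $s=y_t$ and $r=x_t\le C$, and the option recorded there gives
$$F[j]\le F[t-1]+(Z_j-Z_{t-1})\le Z_j.$$
Since $y_T=0$, we obtain $F[T]\le Z_T$, which is the optimal cost.

The inner loop runs $T(T+1)/2$ times in all, each in constant time. To recover a plan, store for each $j$ the period $t$ that attains $F[j]$. Starting from $j=T$, repeat sweep $j$ down to that $t$, produce $r$ there, and continue from $j=t-1$ until $j=0$. This takes $O(T)$ time and space. ■

**Remark 1 (whole units).** Piñeyro et al. (2013) do not state that the data are integers, but their Proposition 1 fails if fractional data are combined with conditions on integers only. Take
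$$T=2,\quad C=\tfrac12,\quad D=(0,\tfrac34),\quad h_1=h_2=0,\quad f_1(x)=\min\{x,1\},\quad f_2(x)=\min\{2x,1\}.$$
Both production costs equal $1$ at every positive integer, so Definition 1 holds. Yet the only optimum is $x=(\tfrac12,\tfrac14)$, in which a partial lot follows a full one while stock is carried. The data and the conditions must therefore be in the same units, and we make no claim otherwise.

**Remark 2 (real data).** Proposition 1 and Theorem 1 hold for real $C$ and $D_t$ if Definition 1 is required for real amounts, with any $0<\varepsilon\le\min\{a,b_i,\dots,b_{j-1}\}$ in case (b). Lemma 1 is then unnecessary. Each cost function is continuous on $(0,\infty)$ and least at $0$, so it is lower semicontinuous. The plans form a compact set, so the optimal plans form a non-empty compact set, and one of them has least total stock. In the proof of Proposition 1, remove $\min\{x_i,y_T\}$ units from the last lot $x_i$, and take $\varepsilon=\min\{x_i,y_{t-1},C-x_t\}$ in case (b). Nothing else uses integrality.

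## 5. Conclusions

For a stationary capacity and non-decreasing, concave, non-speculative costs, one postponement shows that some optimal plan follows rule (4), and one backward sweep per period then solves the CLSP. This proves the theorem of Piñeyro et al. (2013) and their dominance result from first principles, with $O(T^2)$ in place of $O(T^3)$. The result holds for integer data under their conditions, and for real data under the real form of those conditions.
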